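\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pz}{\mathcal{P}_0}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\smallskip\noindent proof) }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{A Short Proof of the Limit Theorems for Convolution-type Distribution
Function Estimates in Contractive Non-linear Auto-regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the pointwise and functional central limit
theorems of Kim and Kim (2016) for the convolution-type estimate of a stationary
distribution function. The setting is theirs: a contractive parametric
auto-regression, an innovation density that is bounded with bounded derivative,
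and an asymptotically linear parameter estimate. The kernel is factored out at
the start, so the proof needs no density estimation rates, no density for the
conditional mean and no lower bound on the bandwidth. The original statement
requires a corrected variance formula and a bias condition, such as $nb^4\to0$
for the bandwidth $b$. An example shows that these repairs cannot be avoided.
The null limit of the related MISE-type statistic follows from the same expansion.
\end{abstract}

\section{Introduction}

Let $X_0,\ldots,X_n$ be observed from the stationary process
\begin{equation}\label{model}
X_i=m_\theta(X_{i-1})+\epsilon_i,\qquad i\in\mathbb{Z},
\end{equation}
where $\theta\in\R^d$ is unknown and the innovations $\epsilon_i$ are iid. The
two terms on the right are independent. The distribution function (c.d.f.) $F_X$
of $X_i$ is therefore a convolution, and each factor can be estimated separately.
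The aim of this paper is a simple proof that the resulting estimate is
asymptotically Gaussian at the root-$n$ rate.

Testing a dynamic model through its marginal law goes back to A\"{i}t-Sahalia
(1996) and Corradi and Swanson (2005). Kim, Zhang and Wu (2015) base such a test
on a convolution density estimate. Kim and Kim (2016), henceforth KK, introduce
the c.d.f.\ version. Their main result is a central limit theorem for it
(Theorem 1A), with a functional form (Theorem 1B). Kim, Koul and Kim (2023) is a
later treatment of the same test. Only its abstract was available for this work,
so comparisons below refer to the 2016 text.

The obstacle in any proof is the term that contains the estimation errors of both
factors. KK bound it by two integrated squared errors. This takes four of their
seven lemmas and a further lemma from Kim, Zhang and Wu (2015). The resulting
bound is negligible only if $nb^4\to\infty$, whereas the bias of a non-negative
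kernel calls for $nb^4\to0$; see their equation (33). Proofs for related
estimates also bound the bandwidth from below. M\"uller, Schick and Wefelmeyer
(2006) use rates for residual-based density estimates, and Truquet (2016), who
estimates the marginal density, uses $U$-statistics and $\ell$-dependent
approximations.

The proof here starts from the fact that the estimate is a local average of a
statistic with no kernel in it. For that statistic, the first error is
equicontinuous at the root-$n$ scale, so the second only has to vanish weakly,
and the ergodic theorem provides this. No integrated squared error is computed,
and one expansion yields all three theorems of KK. The only limit theorems quoted
are the ergodic theorem, Donsker's theorem for iid data, and the central limit
theorem for stationary sequences that KK also use. The variance printed in KK is
incorrect in general. We prove the theorems with the correct variance and an
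explicit bias condition, and Remark 1 shows why both are needed.

The individual devices are not new. The expansion in Lemma 2 is of the type
established by Boldin (1982), Koul (1996) and Lee and Wei (1999). Its proof, given
in full, uses the monotonicity argument of that literature and an exponential
supermartingale as in Freedman (1975). The step-function argument of Lemma 3 is
the one used to differentiate the Wilcoxon functional (Gill, 1989). The coupling
and the derivative bound in Lemma 4 follow Wu (2005, 2008). Removing a kernel by
equicontinuity is familiar from van der Vaart (1994). The contribution is to
combine them into a short and complete proof.

The paper is arranged as follows. Section 2 defines the estimates, lists the
assumptions, and proves four lemmas and Theorems 1A and 1B. Section 3 obtains the
null limit of the test statistic. Theorems are numbered as in KK.

\section{Methodology}

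Write $g_i=m_\theta(X_{i-1})$, and let $F_g$ be its c.d.f. For an estimate
$\hat\theta$, put $\hat g_i=m_{\hat\theta}(X_{i-1})$ and
$\hat\epsilon_i=X_i-\hat g_i$. With a kernel $K$, its integral
$G(u)=\int_{-\infty}^uK(v)dv$ and a bandwidth $b$, the estimate of KK is
\[
\hat F_c(x)=\int_\R\Big[\frac1n\sum_{i=1}^nG\Big(\frac{x-y-\hat\epsilon_i}{b}\Big)\Big]
\Big[\frac1{nb}\sum_{j=1}^nK\Big(\frac{y-\hat g_j}{b}\Big)\Big]dy .
\]
Its kernel-free counterpart is
\[
\tilde F(x)=\frac1n\sum_{j=1}^nE_n(x-\hat g_j),\qquad
E_n(y)=\frac1n\sum_{i=1}^n\one(\hat\epsilon_i\le y).
\]
Let $L=K*K$. Since $G(y/b)=\int\one(bu\le y)K(u)du$, a change of variables gives
\begin{equation}\label{smooth}
\hat F_c(x)=\int\tilde F(x-bu)L(u)\,du .
\end{equation}
Accordingly, we set $F_b(x)=\int F_X(x-bu)L(u)du$.

\subsection{Assumptions}

Let $\|W\|=(\E|W|^2)^{1/2}$, $\mathcal I_i=(\epsilon_i,\epsilon_{i-1},\ldots)$ and
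$\mathcal P_iW=\E[W|\mathcal I_i]-\E[W|\mathcal I_{i-1}]$. Sums without limits run
from $1$ to $n$. The letter $C$ denotes constants that do not depend on $n$, $i$
or $x$.

\head{Assumption 1.} {\it $K$ is bounded and symmetric, vanishes outside $[-A,A]$
and integrates to one. The bandwidth $b=b_n>0$ is non-random and tends to zero.}

\head{Assumption 2.} {\it $m_\theta$ is Lipschitz with a constant $\rho\in(0,1)$,
and $\E|\epsilon_0|^p<\infty$ for some $p>0$.}

\head{Assumption 3.} {\it The c.d.f.\ $F$ of $\epsilon_0$ has a bounded density
$f$ with a bounded derivative.}

\head{Assumption 4.} {\it $\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum R_i+\op(1)$,
where $R_i=R(\mathcal I_i)$ has mean zero and $\sum_{i\ge0}\|\Pz R_i\|<\infty$.}

\head{Assumption 5.} {\it On a fixed neighborhood of $\theta$, the map
$t\mapsto m_t(v)$ is differentiable for each $v$, with gradient $\dot m_t(v)$, and
$|m_t(v)-m_\theta(v)|\le M(v)|t-\theta|$, where $\E M^2(X_0)<\infty$.}

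\head{Assumption 6.} {\it Either (a) $nb^4\to0$, or (b) $nb^8\to0$,
$\int u^2K(u)du=0$ and $F$ has a bounded fourth derivative.}

\medskip
Assumptions 1--5 are those used by KK, without their smoothness condition on $K$
and their tail condition on $F$, and with a general $M$ where they take
$\dot m_\theta$. Under Assumption 2 the stationary solution $X_i$ is a function of
$\mathcal I_i$, and hence is ergodic (Wu and Shao, 2004). Assumption 6 serves only
to remove the bias. Indeed $F_X(x)=\E F(x-g_0)$, and a Taylor expansion of $F$
shows that
\begin{equation}\label{bias}
\sup_x|F_b(x)-F_X(x)|=o(n^{-1/2}),
\end{equation}
the left side being $O(b^2)$ in case (a) and $O(b^4)$ in case (b). The same holds
with $K$ in place of $L$.

For a function $B$ on an interval $J$, let
$\omega(B,\eta)=\sup\{|B(x)-B(x')|:x,x'\in J,\ |x-x'|\le\eta\}$. We call a
sequence of random functions $B_n$ {\it regular} on $J$ if
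\[
\sup_J|B_n|=\Op(1)\quad\text{and}\quad
\lim_{\eta\downarrow0}\limsup_n\mathbb P\big(\omega(B_n,\eta)>a\big)=0
\ \text{ for all }a>0 .
\]
Then $\omega(B_n,\eta_n)=\op(1)$ whenever $\eta_n=\op(1)$. For continuous
processes on a compact $J$, regularity is tightness in $C(J)$ (Billingsley, 1999,
Theorem 7.3). Two classical results are used.

\smallskip\noindent{\bf (D)} (Donsker's theorem; Billingsley, 1999, Section 14.)
The process $\alpha_n(y)=n^{-1/2}\sum[\one(\epsilon_i\le y)-F(y)]$ equals
$u_n(F(y))$ almost surely, where the uniform empirical process $u_n$ is regular on
$[0,1]$. As $F$ is Lipschitz, $\alpha_n$ is regular on $\R$.

\smallskip\noindent{\bf (H)} (Hannan, 1973; Wu, 2005.) Let $Y_i=Y(\mathcal I_i)$
be real with mean zero and $\Theta=\sum_{i\ge0}\|\Pz Y_i\|<\infty$. Then
\[
\Big\|n^{-1/2}\sum Y_i\Big\|\le\Theta\qquad\text{and}\qquad
n^{-1/2}\sum Y_i\Rightarrow N\Big(0,\big\|\textstyle\sum_{i\ge0}\Pz Y_i\big\|^2\Big).
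\]

\subsection{Convolution c.d.f.\ estimation}

Put $\Delta=\hat\theta-\theta$, $z_i=\dot m_\theta(X_{i-1})$, $M_i=M(X_{i-1})$ and
$\delta_i(t)=m_t(X_{i-1})-g_i$. Then $|z_i|\le M_i$, and $\Delta=\Op(n^{-1/2})$ by
(H). Estimating $\theta$ moves the two factors in opposite directions:
\[
\hat g_i=g_i+\delta_i(\hat\theta),\qquad
\hat\epsilon_i=\epsilon_i-\delta_i(\hat\theta).
\]
Assumptions 1--5 are in force in the four lemmas.

\head{Lemma 1.} Let $d_i=\delta_i(t_i)$. Uniformly over $t_1,\ldots,t_n$ within
$1/n$ of $\hat\theta$, we have $\sum|d_i|=\Op(\sqrt n)$ and
\[
\sum\sup_y\big|F(y\pm d_i)-F(y)\mp f(y)\Delta^\top z_i\big|=\op(\sqrt n).
\]

\pf Let $r_{ni}$ be the supremum of
$|\delta_i(t)-(t-\theta)^\top z_i|/|t-\theta|$ over $0<|t-\theta|\le n^{-1/4}$.
For large $n$ it is at most $2M_i$, and it tends to zero. By dominated convergence
and stationarity, $\sum r_{ni}=\op(n)$. With probability tending to one,
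\[
\sum|d_i-\Delta^\top z_i|\le\Big(|\Delta|+\frac1n\Big)\sum r_{ni}+\frac1n\sum M_i
=\op(\sqrt n).
\]
Also $\sum|\Delta^\top z_i|=\Op(\sqrt n)$ and $\sum|\Delta^\top z_i|^2=\Op(1)$.
Both claims follow, because by Assumption 3 the $i$th supremum is at most
$C|d_i-\Delta^\top z_i|+C|\Delta^\top z_i|^2$.\done

\head{Lemma 2.} The process
$\tilde\alpha_n(y)=\alpha_n(y)+f(y)\sqrt n\,\Delta^\top\E z_0$ is regular on $\R$,
and
\[
\sup_y\big|\sqrt n\,[E_n(y)-F(y)]-\tilde\alpha_n(y)\big|=\op(1).
\]

\pf Regularity follows from (D) and Assumption 3. Choose
$-\infty=y_0<y_1<\cdots<y_n=\infty$ with $F(y_k)=k/n$. Both $\alpha_n$ and the
integrable Lipschitz function $f$ vanish at $\pm\infty$. Write the ball
$|t-\theta|\le n^{-1/4}$ as a union of $O(n^d)$ non-random compact cells of
diameter at most $1/n$.

Fix $k$ and a cell. Let $d_i$ be the maximum of $\delta_i$ over the cell for every
$i$, or else the minimum for every $i$. Put
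\[
\xi_i=\one(\epsilon_i\le y_k+d_i)-\one(\epsilon_i\le y_k),\qquad
p_i=F(y_k+d_i)-F(y_k).
\]
Since $d_i$ is a function of $X_{i-1}$, the variable $\xi_i$ has mean $p_i$ and
second moment $|p_i|$ given $\mathcal I_{i-1}$. Using $e^u\le1+u+u^2$ for
$|u|\le1$ and conditioning successively,
\[
\E\exp\Big(\lambda\sum(\xi_i-p_i)-\lambda^2\sum|p_i|\Big)\le1,\qquad|\lambda|\le1 .
\]
Take $\lambda=\pm n^{-1/4}$. By Markov's inequality and a union bound, outside an
event of probability $O(n^{d+1}\exp(-n^{1/8}))$,
\begin{equation}\label{union}
\Big|\sum(\xi_i-p_i)\Big|\le n^{-1/4}\sum|p_i|+n^{3/8}
\end{equation}
holds for all $k$, all cells and both choices of $(d_i)$.

With probability tending to one, some cell contains $\hat\theta$. Apply
(\ref{union}) to that cell. As $|p_i|\le C|d_i|$, Lemma 1 and the ergodic theorem
give
\[
\sum\xi_i=\sum p_i+\op(\sqrt n)=nf(y_k)\Delta^\top\E z_0+\op(\sqrt n),
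\]
uniformly in $k$ and for both choices. The quantity
$nE_n(y_k)-\sum\one(\epsilon_i\le y_k)$ lies between the two values of
$\sum\xi_i$. This proves the expansion uniformly over the points $y_k$.

On each $[y_{k-1},y_k]$, the function $E_n$ is monotone and $F$ increases by
$1/n$. The oscillation of $\tilde\alpha_n$ there is $\op(1)$ uniformly in $k$, by
(D) and because
\[
|f(y)-f(y')|^2\le|f^2(y)-f^2(y')|=\Big|2\int_{y'}^yff'\Big|\le C|F(y)-F(y')| .
\]
Hence the expansion holds uniformly on $\R$.\done

\head{Lemma 3.} Let $B_n$ be regular on $\R$ with Borel paths, and let
$w_j=w(X_{j-1})$ be integrable. Define the signed measures
$\nu_n(I)=n^{-1}\sum w_j\one(g_j\in I)$ and $\nu(I)=\E[w_0\one(g_0\in I)]$. Then
\[
\sup_x\Big|\int B_n(x-y)\,(\nu_n-\nu)(dy)\Big|=\op(1).
\]

\pf By linearity we may assume $w\ge0$. Replace $B_n(x-y)$ by $B_n(x-k\eta)$ for
$y\in I_k=[k\eta,(k+1)\eta)$. This bounds the supremum by
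\[
\omega(B_n,\eta)\,[\nu_n(\R)+\nu(\R)]
+\sup|B_n|\sum_{k\in\mathbb Z}|\nu_n(I_k)-\nu(I_k)| .
\]
By the ergodic theorem, almost surely $\nu_n(\R)\to\nu(\R)$ and
$\nu_n(I_k)\to\nu(I_k)$ for all $k$. The last sum therefore tends to zero by
Scheff\'e's lemma. Let $n\to\infty$ and then $\eta\to0$.\done

The bound in this proof holds path by path, so the dependence between $B_n$ and
$\nu_n$ plays no role. We turn to the leading term. Define
\begin{align*}
c(x)&=\E\big[f(x-g_0)(z_0-\E z_0)\big],\\
\psi_i(x)&=F(x-g_i)+F_g(x-\epsilon_i)-2F_X(x)-c(x)^\top R_i ,
\end{align*}
so that $\E\psi_i(x)=0$. Let $S_n=n^{-1/2}\sum\psi_i$. Then
$S_n=\beta_n+\gamma_n-c^\top n^{-1/2}\sum R_i$, where
\begin{align*}
\beta_n(x)&=n^{-1/2}\sum[F(x-g_i)-F_X(x)],\\
\gamma_n(x)&=n^{-1/2}\sum[F_g(x-\epsilon_i)-F_X(x)]=\int\alpha_n(x-y)\,dF_g(y).
\end{align*}

\head{Lemma 4.} $S_n$ is regular on every compact interval $J$. Its
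finite-dimensional laws converge to those of a centered Gaussian process $W_2$
with covariance $\E[D_2(x)D_2(x')]$, where
\begin{equation}\label{D2}
D_2(x)=\sum_{i=0}^\infty\Pz\big[F(x-g_i)+F_g(x-\epsilon_i)-c(x)^\top R_i\big].
\end{equation}

\pf We may assume $p\le2$. For $i\ge0$, let $g_i'$ be $g_i$ with $\epsilon_0$
replaced by an independent copy $\epsilon_0'$. By Assumption 2,
$|g_i-g_i'|\le\rho^i|\epsilon_0-\epsilon_0'|$. Let $\varphi$ be $F(x-\cdot)$ or
$f(x-\cdot)$. It is bounded and Lipschitz, so
$|\varphi(y)-\varphi(y')|\le C|y-y'|^{p/2}$, and
\[
\|\Pz\varphi(g_i)\|=\big\|\E[\varphi(g_i)-\varphi(g_i')\,|\,\mathcal I_0]\big\|
\le C\rho^{ip/2}.
\]
Moreover $\Pz F_g(x-\epsilon_i)=0$ for $i\ge1$. Thus
$\sum_{i\ge0}\|\Pz\psi_i(x)\|\le C$, and (H) with the Cram\'er--Wold device gives
the finite-dimensional limits.

The inequality in (H), for the two choices of $\varphi$, gives
\begin{equation}\label{beta}
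\|\beta_n(x)\|+\|\beta_n'(x)\|\le C .
\end{equation}
Since $\omega(\beta_n,\eta)^2\le\eta\int_J\beta_n'(x)^2dx$, the process $\beta_n$
is regular on $J$. The process $\gamma_n$ inherits regularity from $\alpha_n$. The
remaining part of $S_n$ is the bounded Lipschitz function $c$ times an $\Op(1)$
vector.\done

The main result now follows.

\head{Theorem 1A.} Under Assumptions 1--6, for each $x\in\R$,
\[
\sqrt n\big(\hat F_c(x)-F_X(x)\big)\Rightarrow N\big(0,\sigma_2^2(x)\big),
\qquad\sigma_2(x)=\|D_2(x)\| .
\]
Under Assumptions 1--5 alone, this holds with $F_b$ in place of $F_X$.

\pf All remainders are uniform in $x\in\R$ unless stated otherwise. By the
definition of $\tilde F$,
\[
\sqrt n\,[\tilde F(x)-F_X(x)]=\frac1n\sum\sqrt n\,(E_n-F)(x-\hat g_j)
+\frac1{\sqrt n}\sum[F(x-\hat g_j)-F_X(x)] .
\]
In the first term, Lemma 2 replaces $\sqrt n(E_n-F)$ by $\tilde\alpha_n$.
Regularity then replaces $\hat g_j$ by $g_j$, because $\E M_0^2<\infty$ implies
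$\max_{j\le n}M_j=\op(\sqrt n)$ and so $\max_{j\le n}|\hat g_j-g_j|=\op(1)$. By
Lemma 3 with $w=1$, the first term is
\[
\int\tilde\alpha_n(x-y)\,dF_g(y)+\op(1)
=\gamma_n(x)+\E f(x-g_0)\,\sqrt n\,\Delta^\top\E z_0+\op(1).
\]
For the second term, use Lemma 1 with $t_i=\hat\theta$. Then use Lemma 3 with
$B_n=f$ and $w$ equal to each coordinate of $\dot m_\theta$. The second term
becomes
\[
\beta_n(x)-\sqrt n\,\Delta^\top\E[f(x-g_0)z_0]+\op(1).
\]
Adding the two and using Assumption 4 gives $\sqrt n(\tilde F-F_X)=S_n+\op(1)$.

It remains to restore the kernel. By (\ref{smooth}),
\begin{equation}\label{exp}
\sqrt n\,[\hat F_c(x)-F_b(x)]=\int S_n(x-bu)L(u)\,du+\op(1).
\end{equation}
For $x$ in a compact interval $\mathcal X$, the integral is within
$\omega(S_n,2Ab)\int|L|$ of $S_n(x)$, with the modulus taken on a slightly larger
interval. By Lemma 4,
\begin{equation}\label{final}
\sup_{x\in\mathcal X}\big|\sqrt n\,[\hat F_c(x)-F_b(x)]-S_n(x)\big|=\op(1).
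\end{equation}
Lemma 4 now gives the limit with centering $F_b$, and (\ref{bias}) gives it with
centering $F_X$.\done

\head{Theorem 1B.} Under Assumptions 1--6, for every compact interval
$\mathcal X$,
\[
\big\{\sqrt n\,[\hat F_c(x)-F_X(x)],\ x\in\mathcal X\big\}
\Rightarrow\big\{W_2(x),\ x\in\mathcal X\big\}\quad\text{in }C(\mathcal X).
\]
Under Assumptions 1--5 alone, this holds with $F_b$ in place of $F_X$.

\pf The process $\sqrt n(\hat F_c-F_b)$ is continuous. By (\ref{final}) and
Lemma 4 it is regular on $\mathcal X$, hence tight, and its finite-dimensional
laws converge to those of $W_2$. Under Assumption 6, apply (\ref{bias}).\done

\head{Remark 1.} The statements in KK differ from these in three respects. Their
$D_2$ has $c_0=\E[f(x-g_0)z_0]$ in place of $c(x)$, its sum starts at $i=1$, and
no bandwidth condition is given. (The sign of the last term in (\ref{D2}) is only
notation, since their $R(X_{i-1},\theta,\epsilon_i)$ is $-R_i$.) The coefficient
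$c_0$ omits the effect of $\hat\theta$ on the residuals, and it agrees with $c(x)$
when $\E z_0=0$.

Each change is needed. Take $m_t(v)=t+v/2$ and standard normal innovations. Let
$\bar Y$ and $s^2$ be the sample mean and variance of $X_i-X_{i-1}/2$, and let
$\hat\theta=\bar Y+\kappa(s^2-1)$ for a constant $\kappa$. Assumptions 2--5 hold
with $R_i=\epsilon_i+\kappa(\epsilon_i^2-1)$. Here $c(x)=0$, while
$c_0=F_X'(x)>0$.

(i) With $c_0$ in (\ref{D2}), the variance would be $\|D_2(x)-c_0R_0\|^2$, which
is unbounded in $\kappa$. But $\hat F_c$ does not depend on $\kappa$, because
$\hat\theta$ cancels from $\hat\epsilon_i+\hat g_j$.

(ii) A sum starting at $i=1$ equals $D^*=\sum_{i\ge1}\Pz F(x-g_i)$, whichever
coefficient is used. We have $D_2(x)=D^*+a$ with $a=F_g(x-\epsilon_0)-F_X(x)$.
Given $\mathcal I_{-1}$, both $a$ and each term of $D^*$ are centered
non-increasing functions of $\epsilon_0$. Hence $\E[aD^*]\ge0$, and
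$\|D_2(x)\|^2\ge\|D^*\|^2+\|a\|^2>\|D^*\|^2$.

(iii) Here $F_b(x)-F_X(x)=b^2F_X''(x)\int u^2K(u)du+o(b^2)$. When the coefficient
of $b^2$ is non-zero, the second part of Theorem 1A shows that centering at
$F_X(x)$ requires $nb^4\to0$.

\section{Specification Test}

KK compare $\hat F_c$ with the kernel estimate
$\hat F_k(x)=n^{-1}\sum G((x-X_i)/b)$ through $V_n=\sqrt n(\hat F_k-\hat F_c)$.
Let $\pi$ be a probability density on a Borel set $U\subset\R$.

\head{Theorem 2.} Under model (\ref{model}) and Assumptions 1--6,
\[
\int_UV_n^2(x)\pi(x)\,dx\Rightarrow\int_UZ^2(x)\pi(x)\,dx,
\]
where $Z$ is a centered Gaussian process with covariance $\E[H(x)H(x')]$ and
\[
H(x)=\one(X_0\le x)-F(x-g_0)-F_g(x-\epsilon_0)+F_X(x)
+c(x)^\top\sum_{i=0}^\infty\Pz R_i .
\]

\pf (i) Let $T_n(x)=n^{-1/2}\sum[\one(X_i\le x)-F_X(x)]$ and $Z_n=T_n-S_n$. Apart
from $c(x)^\top R_i$, the summands of $Z_n(x)$ are martingale differences. By (H),
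the finite-dimensional laws of $Z_n$ converge to those of $Z$.

(ii) Each of $Y=S_n,T_n,Z_n$ satisfies
\begin{equation}\label{ms}
\|Y(x)\|\le C,\qquad\|Y(x)-Y(x')\|^2\le C\min(1,|x-x'|).
\end{equation}
It suffices to check their components. For $\beta_n$ use (\ref{beta}). For
$c^\top n^{-1/2}\sum R_i$ use (H) and the fact that $c$ is bounded and Lipschitz.
The processes $\gamma_n$ and $T_n-\beta_n$ are normalized sums of bounded
martingale differences. For $x>x'$, the increment of each such difference is
obtained by conditionally centering a $[0,1]$-valued variable of mean
$F_X(x)-F_X(x')$, so its variance is at most that mean. By Fatou's lemma, $Z$ also
satisfies (\ref{ms}). Being Gaussian, it has a continuous version.

(iii) Write $|Y|_\pi^2=\int_UY^2\pi$. By (\ref{exp}), and by (\ref{bias}) for both
kernels,
\[
V_n(x)=\int T_n(x-bu)K(u)\,du-\int S_n(x-bu)L(u)\,du+\op(1)
\]
uniformly on $\R$. Thus (\ref{ms}) gives $|V_n-Z_n|_\pi=\op(1)$. Choose Borel maps
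$\tau_k$, each with finitely many values, such that $\tau_k(x)\to x$ for all $x$.
By (i), $|Z_n\circ\tau_k|_\pi\Rightarrow|Z\circ\tau_k|_\pi$ for each $k$. By
(\ref{ms}) and dominated convergence, $\E|Y-Y\circ\tau_k|_\pi^2\to0$ as
$k\to\infty$, uniformly over $Y\in\{Z,Z_1,Z_2,\ldots\}$. Therefore
$|Z_n|_\pi\Rightarrow|Z|_\pi$, and the theorem follows.\done

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"{i}t-Sahalia, Y. (1996). Testing continuous-time models of the spot interest
rate. {\it Rev. Financ. Stud.} 9, 385--426.

Billingsley, P. (1999). {\it Convergence of Probability Measures}, 2nd ed. Wiley.

Boldin, M. V. (1982). Estimation of the distribution of noise in an autoregression
scheme. {\it Theory Probab. Appl.} 27, 866--871.

Corradi, V. and Swanson, N. R. (2005). Bootstrap specification tests for diffusion
processes. {\it J. Econometrics} 124, 117--148.

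Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.}
3, 100--118.

Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the
von Mises method (Part 1). {\it Scand. J. Statist.} 16, 97--128.

Hannan, E. J. (1973). Central limit theorems for time series regression.
{\it Z. Wahrsch. Verw. Gebiete} 26, 157--170.

Kim, K. H. and Kim, J. (2016). Specification test based on convolution-type
distribution function estimates for non-linear auto-regressive processes.
arXiv:1603.00800.

Kim, K. H., Koul, H. L. and Kim, J. (2023). A specification test based on
convolution-type distribution function estimates for non-linear autoregressive
processes. In {\it Essays in Honor of Joon Y. Park: Econometric Theory}. Emerald.

Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for
nonlinear autoregressive models. {\it Econometric Theory} 31, 1078--1101.

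Koul, H. L. (1996). Asymptotics of some estimators and sequential residual
empiricals in nonlinear time series. {\it Ann. Statist.} 24, 380--404.

Lee, S. and Wei, C.-Z. (1999). On residual empirical processes of stochastic
regression models with applications to time series. {\it Ann. Statist.} 27,
237--261.

M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2006). Efficient prediction for
linear and nonlinear autoregressive models. {\it Ann. Statist.} 34, 2496--2533.

Truquet, L. (2016). Root-$n$ consistent estimation of the marginal density in some
time series models. arXiv:1610.09272.

van der Vaart, A. W. (1994). Weak convergence of smoothed empirical processes.
{\it Scand. J. Statist.} 21, 501--504.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence.
{\it Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Wu, W. B. (2008). Empirical processes of stationary sequences. {\it Statist.
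Sinica} 18, 313--333.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions.
{\it J. Appl. Probab.} 41, 425--436.

\endgroup
\end{document}
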